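# LEAST CORES OF EUCLIDEAN MIN-COST SPANNING TREE GAMES: AN APPROXIMATION SCHEME IN THE PLANE AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study minimum cost spanning tree games whose players are points in Euclidean space. In the plane, we give a polynomial time approximation scheme for the classical, the per-capita and the cost-proportional least core. Its output lies exactly in the core and guarantees every coalition a $(1-\delta)$-fraction of the optimal margin. For fixed $\delta$, we also compute in polynomial time the exact nucleolus of a game that is within a factor $1-\delta$ of the given planar one. Unless $P=NP$, the scheme can be made neither fully polynomial nor three-dimensional: the three least cores, and hence the nucleolus, are $NP$-hard to compute in the plane, and in $\mathbb R^3$ they are $NP$-hard to approximate within any constant factor.

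## 1. INTRODUCTION

Faigle, Kern and Paulusma [2000] proved that several least core concepts are $NP$-hard to compute for minimum cost spanning tree games. Their instances are abstract graphs. The customers of a cable or water network, however, are located on a map. In this paper, we ask whether geometry makes fair and stable allocations computable. The answer depends on the dimension.

A *Euclidean MCST-game* is given by a set $N$ of $n\ge2$ players and a supply $s$, placed at rational points that do not all coincide. Put $V=N\cup\{s\}$. The cost $c(S)$ of $S\subseteq N$ is the length of a minimum spanning tree (MST) on $S\cup\{s\}$. An *allocation* is a vector $x\in\mathbb R^N$ with $x(N)=c(N)$, where $x(S)=\sum_{i\in S}x_i$. It lies in $\mathrm{core}(c)$ if $x(S)\le c(S)$ for all $S$. The vector $b$ of Bird [1976], which charges each player the edge to its parent in a fixed MST of $V$ rooted at $s$, lies in the core (Granot and Huberman [1981]).

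Bird's vector leaves some coalitions with no gain at all. For a *priority function* $f\ge0$, Faigle *et al.* [2000] therefore consider

$$
(P_f)\qquad \max\ \epsilon\quad\text{s.t.}\quad x(N)=c(N),\qquad c(S)-x(S)\ge\epsilon f(S)\quad(\emptyset\ne S\subsetneq N).
$$

Its optimal allocations form the *$f$-least core*. We write $\epsilon^f$ for the optimal value and call $x$ *$\lambda$-optimal* if $(x,\lambda\epsilon^f)$ is feasible. Such an $x$ is in the core, since $\epsilon^f\ge0$. The *standard* priority functions are

$$f(S)=1,\qquad f(S)=|S|,\qquad f(S)=c(S).$$

Their least cores contain the nucleolus, the per-capita nucleolus and the nucleon, respectively. The *nucleolus* (Schmeidler [1969]) is the allocation that lexicographically maximizes the non-decreasingly ordered vector of *excesses* $c(S)-x(S)$.

For general graphs, core membership is $coNP$-complete (Faigle *et al.* [1997]) and the nucleolus is $NP$-hard (Faigle *et al.* [1998]). The nucleolus is tractable on trees (Megiddo [1978]) and whenever minimum excesses can be computed (Faigle *et al.* [2001]). Dvořák *et al.* [2026] test core membership on graphs of bounded treewidth and prove hardness for nearly planar graphs. Zou *et al.* [2023] give a 2-approximation for the largest total that non-negative cost shares can reach without a proper coalition objecting. We know of no earlier hardness result or approximation scheme for least cores of Euclidean games. Geometric schemes such as that of Arora [1998] do not apply directly, because an excess can be tiny compared with the length of a tree.

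We prove the following.

- In $\mathbb R^2$, a $(1-\delta)$-optimal allocation can be computed in polynomial time for every fixed $\delta>0$ and every standard $f$. The same holds if $f$ gives priority only to a set of individuals, a case raised at the end of Faigle *et al.* [2000] (Theorem 4.1).
- In $\mathbb R^2$, for fixed $\delta>0$, there is a game $\tilde c$ with $(1-\delta)c\le\tilde c\le c$ and $\tilde c(N)=c(N)$ whose core and nucleolus are tractable (Theorem 4.2).
- In $\mathbb R^2$, computing an element of the $f$-least core is strongly $NP$-hard for every standard $f$ (Theorem 5.1).
- In $\mathbb R^3$, computing a $\lambda$-optimal allocation is $NP$-hard for every constant $\lambda>0$ and every standard $f$ (Theorem 5.2).

Distances may be irrational. Our algorithms return $x=b+d$ with $d$ rational. The hardness results only require the entries of $x$ to inverse polynomial precision.

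Section 2 expresses excesses in terms of subtrees of the MST. Section 3 contains the main step, a decomposition theorem for such subtrees in the plane. Section 4 turns it into algorithms. Section 5 gives the hardness proofs and some open problems.

## 2. BLOCKS OF THE SPANNING TREE

Let $T=(V,E)$ be the MST that defines $b$, with edge lengths $l$. For $e\in E$, let $T_e$ be the set of players that $e$ separates from $s$. We write allocations as $x=b+d$ with $d(N)=0$ and put $y_e=d(T_e)$. The vectors $d$ and $y$ determine each other. For $R\subseteq N$ let

$$h(R)=c(N\setminus R)-b(N\setminus R).$$

The excess of $N\setminus R$ is then $h(R)+d(R)$.

A *block* is a non-empty set $R\subseteq N$ that is connected in $T$. Its *inner* edges have both ends in $R$, and its *boundary* $\partial R$ consists of the edges of $T$ with exactly one end in $R$. One boundary edge $t(R)$, the *top edge*, leads towards $s$. The others form the set $A(R)$. Thus

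$$d(R)=y_{t(R)}-y(A(R)).$$

The forest $T-R$ has one component $Y_e$ for each $e\in\partial R$.

For distinct $e,e'\in E$ define

$$w(e,e')=\min\{|aa'| : a,a'\in V,\ \text{the $a$–$a'$ path in $T$ contains $e$ and $e'$}\},$$

and $r(e,e')=w(e,e')-l(e)$. As $T$ is an MST, $r\ge0$. We shall use trees $\tau$ whose *nodes* are edges of $T$. A spanning tree $\tau$ on $F\cup\{t\}$ with root $t$ is directed towards $t$, so that

$$r(\tau)=w(\tau)-l(F).$$

Trees on $\partial R$ are always rooted at $t(R)$. Part (b) of the next lemma is essentially due to Granot and Huberman [1984].

**Lemma 2.1.** *(a) For a block $R$, $h(R)$ is the minimum of $r(\tau)$ over the spanning trees $\tau$ on $\partial R$.*

*(b) If $R\subseteq N$ has components $R_1,\dots,R_j$ in $T$, then $h(R)\ge\sum_i h(R_i)$.*

*Proof:* Some MST of $V\setminus R$ consists of $T-R$ and a set $L$ of further edges. With $X=\bigcup_iA(R_i)$, we have $h(R)=l(L)-l(X)$. For a block, $w(e,e')$ is the distance between $Y_e$ and $Y_{e'}$, and (a) follows.

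In general, both $E$ and $(E\setminus X)\cup L$ are spanning trees of $V$. By the base exchange theorem of Greene and Magnanti [1975], $L$ can be partitioned into sets $L_i$ such that each $(E\setminus A(R_i))\cup L_i$ is a spanning tree. In that tree, $R_i$ is attached only by its top edge. Deleting $R_i$ shows $h(R_i)\le l(L_i)-l(A(R_i))$. Summing gives (b). $\diamond$

**Lemma 2.2.** *Let $w^*$ be defined like $w$, from any symmetric function with values in $[0,\infty]$ in place of $|aa'|$. Let $F$ be a set of edges below $t\in E$, and let $R_1,\dots,R_j$ be the blocks into which $F$ cuts $T_t$. For every spanning tree $\tau$ on $F\cup\{t\}$ there are spanning trees $\tau_i$ on $\partial R_i$ with $\sum_iw^*(\tau_i)\le w^*(\tau)$.*

*Proof:* Suppose $ee'\in\tau$ and some $p\in F$ lies strictly between $e$ and $e'$ in $T$. Every path through $e$ and $e'$ contains $p$, so $w^*(e,p)$ and $w^*(p,e')$ are at most $w^*(e,e')$. One of these two pairs can replace $ee'$ in $\tau$. The new pair is closer in $T$, so the process terminates. Then every pair of $\tau$ lies in some $\partial R_i$. Since $\sum_i(|\partial R_i|-1)=|F|$, $\tau$ induces a spanning tree on each $\partial R_i$. $\diamond$

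Call $f$ *affine* if $f(S)=\alpha+\beta(S)$ with $\alpha\ge0$ and $\beta\in\mathbb R^N_+$, not both zero. For affine $f$ and $\epsilon\ge0$, the constraints of $(P_f)$ for complements of blocks imply all others. This follows from Lemma 2.1(b) and the monotonicity of $f$.

**Remark 2.1.** The case $f=c$ reduces to the affine case $f=b$. Summing the singleton constraints shows $\epsilon<1$ for $f=c$. As $c(N\setminus R)=b(N\setminus R)+h(R)$, the pair $(b+d,\epsilon)$ is feasible for $(P_c)$ if and only if $\bigl(b+\frac d{1-\epsilon},\frac\epsilon{1-\epsilon}\bigr)$ is feasible for $(P_b)$.

Suppose now that $t$ is the only edge of $T$ at $s$. For $\emptyset\ne F\subseteq E\setminus\{t\}$, let $\rho(F)$ be the minimum of $r(\tau)$ over the spanning trees on $F\cup\{t\}$. Put

$$\mu_0=\min_F\frac{\rho(F)}{|F|},\qquad \mu_1=\min_F\frac{\rho(F)}{|F|+1}.$$

The next lemma uses a familiar recursion for coalitions that are subtrees of a tree (cf. Le Breton *et al.* [1992], Kuipers *et al.* [2000]).

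**Lemma 2.3.** *If $s$ is a leaf of $T$, then $\epsilon^f$ equals $\mu_1$, $\mu_0/n$ and $\mu_0/(\mu_0+c(N))$ for $f(S)=1$, $|S|$ and $c(S)$, respectively.*

*Proof:* By Remark 2.1, it suffices to show that for affine $f$ the value $\epsilon^f$ equals

$$\epsilon_0=\min_F\frac{\rho(F)}{\alpha(|F|+1)+\beta(N)|F|}.$$

Let $F$ cut $N$ into blocks $R_i$. A union of spanning trees on the sets $\partial R_i$ is a spanning tree on $F\cup\{t\}$. So Lemmas 2.1 and 2.2 give $\rho(F)=\sum_ih(R_i)$. The denominator is $\sum_if(N\setminus R_i)$. Adding the constraints of the coalitions $N\setminus R_i$ yields $\epsilon^f\le\epsilon_0$.

Conversely, put $y_t=0$. For $e\ne t$, let $y_e$ be the maximum of $\sum_R(\epsilon_0f(N\setminus R)-h(R))$ over the partitions of $T_e$ into blocks. A block $R\ne N$, together with optimal partitions of the sets $T_e$ for $e\in A(R)$, partitions $T_{t(R)}$. Hence

$$y_{t(R)}\ge\epsilon_0f(N\setminus R)-h(R)+y(A(R)),$$

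where for $t(R)=t$ we use the definition of $\epsilon_0$. Thus $\epsilon_0$ is feasible. $\diamond$

## 3. CROSSINGS IN THE PLANE

In this section, $V\subset\mathbb R^2$ and no three points are collinear. The *disk* of a segment is the closed disk having it as a diameter. Every MST of such a point set has the following properties.

**(G1)** The disk of an edge contains no third point of the set.

**(G2)** Edges do not cross, degrees are at most 6, and a shortest edge at a point leads to a nearest neighbor.

**(G3)** Any point $z$ of the plane lies in the disks of at most 15 edges not ending at $z$.

The first two are standard. For (G3), divide the plane around $z$ into six half-open sectors of $60^\circ$. The ends of each such edge lie in different sectors. Suppose two edges $aa'$ and $pp'$ with $|pp'|\le|aa'|$ have $a,p$ in one sector and $a',p'$ in another. Then $|ap|<\max(|za|,|zp|)\le|aa'|$, and likewise $|a'p'|<|aa'|$. One of $ap$ and $a'p'$ could replace $aa'$, a contradiction. So each pair of sectors accounts for at most one edge.

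The boundary edges of a block $R$ leave it in a cyclic order. Let $C(R)$ be the corresponding cycle on the node set $\partial R$. The *width* of a spanning tree $\tau$ on $\partial R$ is the treewidth of $\tau\cup C(R)$.

**Theorem 3.1.** *Let $k\ge1$ be an integer. Every block $R$ can be partitioned into blocks $R_i$ having spanning trees $\tau_i$ on $\partial R_i$ of width at most $6k+180$ such that*

$$\sum_ir(\tau_i)\le\Bigl(1+\frac{18000}k\Bigr)h(R).$$

The error is relative to $h(R)$ and not to the length of a tree. This is what will keep our allocations in the core.

*Proof:* Let $t=t(R)$ and take a tree on $\partial R$ attaining $h(R)$. For each of its arcs $(e,e')$, draw a shortest segment $m=aa'$ with $a\in Y_e$ and $a'\in Y_{e'}$. We call $m$ a *link* and put $r_m=|aa'|-l(e)$. Thus $\sum_mr_m=h(R)$.

The links and $T-R$ form an MST of $V\setminus R$. Links therefore do not cross each other, but they may cross inner or boundary edges of $R$. We call these intersection points *crossings*, and *inner crossings* if they lie on inner edges.

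*Claim (1): Each edge of $T$ carries at most 30 crossings.*

Let the link $aa'$ cross $pp'\in E$. By (G1), the convex quadrilateral $apa'p'$ has acute angles at $a$ and $a'$. It thus has an obtuse angle at $p$ or $p'$, and that point lies in the disk of the link. Now apply (G3) to the MST of $V\setminus R$.

*Claim (2): An inner crossing $z$ on $m=aa'$ satisfies $|za'|\le2r_m$.*

Let $z$ lie on $pp'$, and write $u=|az|$ and $v=|za'|$. We may assume $v>r_m$. Then $z$ is inside the circle of radius $l(e)=u+v-r_m$ about $a$. The points $p,p'$ are not inside it, because $e$ separates them from $a$ in $T$. The intersecting chords theorem gives

$$|zp|\,|zp'|\ge(u+v-r_m)^2-u^2\ge2u(v-r_m).$$

Since $a,a'$ are outside the disk of $pp'$, it also gives $uv\ge|zp|\,|zp'|$. Hence $v\le2r_m$.

Let $\varphi(z)$ be the second smallest of the distances from $z$ to the points of $V$. On the line through $m$, put $\psi(z)=\min(\varphi(z),r_m)$. This function is 1-Lipschitz.

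*Claim (3): The sum of $\psi(z)$ over the inner crossings on $m$ is at most $1125\,r_m$.*

Give each such $z$ the interval of length $\psi(z)$ centered at $z$ on the line through $m$. By (2), these intervals lie in a segment of length $3r_m$. It suffices to show that no point $o$ lies in more than 375 of them.

If $o$ lies in the interval of $z$, then $|oz|\le\psi(o)\le\frac32\psi(z)$. The edge of $T$ through $z$ has length at least $\varphi(z)\ge\frac23\psi(o)$. So its disk contains a disk of radius $\frac13\psi(o)$ that contains $z$. All these small disks lie within distance $\frac53\psi(o)$ of $o$, and they belong to different edges. By (G3) and a comparison of areas, there are at most $15\cdot25$ of them.

We now apply the shifting idea of Baker [1994] along $T$. The *level* of an inner crossing $z$ is the number of inner crossings on the path in $T$ from $s$ to $z$. *Select* the inner crossings whose levels lie in one residue class modulo $k$. By (3), the class can be chosen so that

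$$\sum_{z\text{ selected}}\psi(z)\le\frac{1125}k\,h(R).\tag{3.1}$$

A selected crossing $z$ on $m$ is *light* if $\varphi(z)\le r_m$, and *heavy* otherwise. For light $z$, let $v_z\in R$ be an end of its tree edge nearest to $z$, and let $q_z$ be a shortest edge of $T$ at $v_z$. By (G1), $v_z$ is a point of $V$ nearest to $z$. With (G2) we get

$$|zv_z|\le\psi(z),\qquad l(q_z)\le2\psi(z).\tag{3.2}$$

Let $I$ be the set of the points $v_z$. Let $F$ consist of $A(R)$, the inner edges carrying a selected crossing, and the inner edges meeting $I$. Then $F$ cuts $R$ into blocks $R_i$, and each point of $I$ is a block by itself. This is our partition.

Consider the plane graph formed by the links and the edges in $F\cup\{t\}$, with vertices added where they cross. A *route* is a path in this graph between two points of $V$ that has no interior vertex in $R\setminus I$. Define $w^*$ and $r^*$ from the lengths of shortest routes. Then $r^*\ge r\ge0$.

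*Claim (4): Some spanning tree $\tau$ on $F\cup\{t\}$ has $r^*(\tau)\le(1+18000/k)\,h(R)$.*

Let $m=aa'$ be the link of the arc $(e,e')$, and let $z_1,\dots,z_j$ be its light crossings in order from $a$. Replace $(e,e')$ by the directed walk

$$e,\ q_{z_1},\ \dots,\ q_{z_j},\ e',$$

omitting loops. By (3.2), either end of $q_z$ can be reached from $z$ through $v_z\in I$ within length $3\psi(z)$. The walk therefore has $w^*$-length at most $|aa'|+6\sum_i\psi(z_i)$. Its first arc leaves $e$, so its $r^*$-cost is at most $r_m+6\sum_i\psi(z_i)$.

For light $z$, add an arc $(p,q_z)$ for each of the at most five other edges $p$ at $v_z$. Since $w^*(p,q_z)\le l(p)+l(q_z)$, each costs at most $2\psi(z)$.

For a heavy crossing $z$ of $m$ with an edge $p$, add the arc $(p,e')$. A route along $p$ to $z$ and then along $m$ to $a'$ shows that it costs at most $|za'|\le2r_m=2\psi(z)$.

Every node of $F$ now reaches $t$, and the total cost is at most $h(R)+16\sum\psi(z)$. Discarding superfluous arcs and using (3.1) proves the claim.

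By Lemma 2.2, there are spanning trees $\tau_i^*$ on $\partial R_i$ with $\sum_ir^*(\tau_i^*)\le r^*(\tau)$. (The remaining blocks $T_e$, $e\in A(R)$, contribute nothing.) It remains to find, for each $i$, a tree $\tau_i$ of small width with $w(\tau_i)\le w^*(\tau_i^*)$.

If $|\partial R_i|\le6$, take $\tau_i=\tau_i^*$. Fix any other block $R_i$. It is disjoint from $I$. From now on, $Y_e$ denotes a component of $T-R_i$.

Let $\Gamma$ be the plane graph obtained from the links and all edges of $T$ other than the inner edges of $R_i$, by adding vertices where they cross and then deleting the vertices of $R_i$. Every route between two points outside $R_i$ is a path in $\Gamma$.

As in Mehlhorn [1988], assign each vertex $v$ of $\Gamma$ to a point $o(v)\in V\setminus R_i$ nearest to it in $\Gamma$, breaking ties by a fixed order. The vertices assigned to one point are connected. So $Z_e=\{v:o(v)\in Y_e\}$ is connected, provided it contains all crossings on edges of $Y_e$. It does, since by (G1) such a crossing is assigned to an end of its edge. Let $H$ be the graph on $\partial R_i$ in which $e,e'$ are adjacent if an edge of $\Gamma$ joins $Z_e$ and $Z_{e'}$.

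*Claim (5): $H$ has a spanning tree $\tau_i$ with $w(\tau_i)\le w^*(\tau_i^*)$.*

For $ee'\in\tau_i^*$, take a route of length $L=w^*(e,e')$ from $a\in Y_e$ to $a'\in Y_{e'}$. Consecutive vertices $v,v'$ on it satisfy

$$|o(v)o(v')|\le\mathrm{dist}_\Gamma(a,v)+|vv'|+\mathrm{dist}_\Gamma(v',a')\le L.$$

Hence $e$ and $e'$ are joined in $H$ by a walk whose edges all have $w\le L$. One of these edges can replace $ee'$. Doing this for each pair of $\tau_i^*$ in turn proves the claim.

*Claim (6): $H\cup C(R_i)$ has treewidth at most $6k+180$.*

Draw a simple closed curve $C$ tightly around the inner and boundary edges of $R_i$, passing through the outer end of each boundary edge. It touches each $Y_e$ only in that end, and it visits these ends in the order $C(R_i)$. Elsewhere it meets $\Gamma$ only in two points next to each enclosed crossing, where it cuts the link.

Add $C$ to $\Gamma$, with vertices at these points. Contract each $Y_e$, including the crossings on its edges, into its point on $C$. This gives a plane graph $G$, and the inside of $C$ is unchanged. Since links do not cross each other, every vertex of $G$ lies on $C$ or is a crossing on a boundary edge of $R_i$.

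Regard the face containing the top point of $R_i$ as the outer face. Every vertex of $G$ lies on a face that can be reached from this point by descending along inner edges of $R_i$ and then running beside one boundary edge. The descent passes at most $k-1$ crossings, as their levels are consecutive and none is selected. By (1), the last part passes at most 30. So we cross at most $k+29$ edges of $G$, and $G$ is $(k+30)$-outerplanar.

A $j$-outerplanar graph has treewidth at most $3j-1$ (Bodlaender [1998]). Thus $G$ has a tree decomposition with bags of size at most $3k+90$. Split each vertex where $C$ cuts a link into one vertex on $C$ and one on the link. This at most doubles the bags. In the resulting graph, contracting the sets $Z_e$ and suppressing the subdividing vertices yields $H\cup C(R_i)$ as a minor. This proves the claim and the theorem. $\diamond$

## 4. THE APPROXIMATION SCHEME

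Let $V$ now be any family of rational points in the plane.

**Remark 4.1.** Theorem 3.1 remains valid for a suitable $T$. Move the $i$-th point by $\xi\cdot(i,i^2)$. Differences of squared distances and orientation determinants become polynomials of degree at most 2 in $\xi$, and the determinants are not identically zero. We can compute $\xi_0>0$ of polynomial size such that all signs are constant on $(0,\xi_0]$. Take $T$ and its cyclic orders from the drawing at $\xi_0$. They are valid on the whole interval, and $T$ is also an MST at $\xi=0$. There are only finitely many choices of blocks and trees, so the theorem passes to the limit $\xi\to0$.

Fix a rational $\delta\in(0,1)$ and let $k=\lceil36000/\delta\rceil$. Each value of $r$ is a difference of two square roots of rationals. We can therefore compute rationals $r'$ of polynomial size with $(1-\delta)r\le r'\le(1-\frac\delta2)r$. For a block $R$, put

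$$g(R)=\min\{r'(\tau):\tau\text{ is a spanning tree on }\partial R\text{ of width at most }6k+180\}.$$

Lemma 2.1 and Theorem 3.1 give:

**(A1)** $g(R)\ge(1-\delta)h(R)$ for every block $R$.

**(A2)** Every non-empty $R\subseteq N$ has a partition into blocks $R_i$ with $\sum_ig(R_i)\le h(R)$.

Below, *efficiently* means in time $n^{O(1/\delta)}$ times a polynomial in the input size.

**Lemma 4.1.** *Given $t\in E$, $E'\subseteq E$ and $u\in\mathbb Q^N$, we can efficiently minimize $g(R)+u(R)$ over the blocks $R$ with $t(R)=t$ and $A(R)\cap E'\ne\emptyset$.*

*Proof:* Traverse $T$ depth-first in the order of the drawing. Write $e\prec e'$ if the subtree below $e$ is finished before $e'$ is entered. This is a partial order. The sets $A(R)$ with $t(R)=t$ are exactly the chains $e_1\prec\dots\prec e_j$ below $t$, and $C(R)$ is the cycle $t,e_1,\dots,e_j$.

Consider digraphs with red and blue arcs, with a root labeled $t$ and all other nodes labeled by edges below $t$. Arcs join nodes with different labels, and a red arc between non-root nodes must increase the label in $\prec$. Call such a digraph *valid* if

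- every node has red indegree and red outdegree 1;
- the root has blue outdegree 0, the other nodes have blue outdegree 1, and the blue arcs connect all nodes;
- some non-root node has its label in $E'$.

Every red cycle contains the root. So the red arcs form a single cycle, and the non-root labels form a chain. In particular, they are distinct. Valid digraphs thus correspond to the pairs $(R,\tau)$, with $C(R)$ red and $\tau$ blue. Charge $r'$ for the blue arcs and $-u(T_e)$ for a non-root node labeled $e$. Up to the constant $u(T_t)$, we seek a cheapest valid digraph of treewidth at most $6k+180$.

Such a digraph has at most $n$ nodes. It can be built by $O(kn)$ operations of a nice tree decomposition (introduce a node, introduce an arc, forget a node, join), with bags of size at most $6k+181$ and with the root alone in the last bag. We optimize over all such constructions. The *state* of a partial construction records the labels and colored degrees of the bag nodes, their partition into blue components, whether a non-root label in $E'$ has occurred, and the number of operations used. A node may be forgotten only if its degrees are correct and its blue component contains another bag node. It is charged at that moment.

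Partial constructions with the same state are interchangeable. There are $n^{O(k)}$ states, and we compute a cheapest construction for each in order of the number of operations. $\diamond$

The blocks with $A(R)=\emptyset$ are the sets $T_e$. They have $g=0$ and can be checked directly. Hence Lemma 4.1 solves the separation problem for each linear program below, and the ellipsoid method solves these programs efficiently (Grötschel *et al.* [1988]).

**Theorem 4.1.** *For Euclidean MCST-games in the plane, a $(1-\delta)$-optimal allocation can be computed efficiently if $f$ is standard, if $f$ is affine with rational coefficients, or if $f$ is the indicator function of the singletons $\{i\}$, $i\in J$, for a given non-empty $J\subseteq N$.*

*Proof:* For rational affine $f$, maximize $\epsilon\ge0$ subject to $d(N)=0$ and

$$g(R)+d(R)\ge\epsilon f(N\setminus R)\qquad\text{for all blocks }R\ne N.$$

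By (A2) and the monotonicity of $f$, every solution gives a feasible pair $(b+d,\epsilon)$ for $(P_f)$. Conversely, if $b+d$ is optimal for $(P_f)$, then $(1-\delta)(d,\epsilon^f)$ is a solution by (A1). This settles the affine case.

For $f=c$, apply this to a rational vector $\beta$ with $b\le\beta\le(1+\delta)b$. We obtain a solution of $(P_b)$ of value at least $(1-2\delta)\epsilon^b$. Transform it by Remark 2.1. The ratio does not deteriorate, because $\epsilon\mapsto\epsilon/(1+\epsilon)$ is concave and increasing. Finally, halve $\delta$.

For singletons, compute rationals $h_i$ between $(1-\delta)h(N\setminus\{i\})$ and $h(N\setminus\{i\})=|si|-b_i$. Maximize $\epsilon$ subject to $d(N)=0$, $g(R)+d(R)\ge0$ for all blocks, and $h_i-d_i\ge\epsilon$ for $i\in J$. The same two comparisons apply. $\diamond$

Define a game $\tilde c$ by $\tilde c(N\setminus R)=b(N\setminus R)+\tilde h(R)$, where $\tilde h=\min(h,g)$ on blocks and $\tilde h=h$ on all other sets.

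**Theorem 4.2.** *In the plane, the game $\tilde c$ satisfies $\tilde c(N)=c(N)$ and $(1-\delta)c(S)+\delta b(S)\le\tilde c(S)\le c(S)$ for all $S$. In particular,*

$$(1-\delta)\,\mathrm{core}(c)+\delta b\ \subseteq\ \mathrm{core}(\tilde c)\ \subseteq\ \mathrm{core}(c).$$

*We can efficiently optimize rational linear functions over $\mathrm{core}(\tilde c)$ and compute the nucleolus of $\tilde c$.*

*Proof:* The inequalities follow from (A1). By (A2), or by the trivial partition, every non-empty $R$ has a partition into blocks with

$$\sum_ig(R_i)\le\tilde h(R).\tag{4.1}$$

Hence $\mathrm{core}(\tilde c)$ is described by $d(N)=0$ and $g(R)+d(R)\ge0$ for all blocks, and we can optimize over it.

For the nucleolus $\tilde x$, we adapt the scheme of Maschler *et al.* [1979]. We maintain a set $\Phi\subseteq E$ of edges whose coordinates $y_e$ in $\tilde x$ are known. Initially $\Phi$ consists of the edges at $s$. There $y_e=0$, since $\tilde x\in\mathrm{core}(\tilde c)$. Call $R$ *open* if some edge outside $\Phi$ has exactly one end in $R$. For all other sets, $d(R)$ is known. While $\Phi\ne E$, fix the known coordinates and solve

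$$\max\ \epsilon\quad\text{s.t.}\quad g(R)+y_{t(R)}-y(A(R))\ge\epsilon\quad\text{for all open blocks }R.\tag{4.2}$$

We claim that $\tilde x$ is optimal. Among the allocations with the known coordinates, $\tilde x$ maximizes the minimum of $\tilde h(R)+d(R)$ over open sets $R$, because all other excesses are constant. Let $\tilde\epsilon\ge0$ be this maximum. As $g\ge\tilde h$, the pair $(\tilde x,\tilde\epsilon)$ is feasible for (4.2). Conversely, take a feasible solution with $\epsilon\ge0$ and partition an open set $R$ as in (4.1). At least one part is open. Parts that are not open have $g+d\ge0$, as they do in $\tilde x$. So $\tilde h(R)+d(R)\ge\epsilon$, which shows $\epsilon\le\tilde\epsilon$.

For given $\epsilon$, define $y^\epsilon_e$ for $e\notin\Phi$, from the leaves upwards, as the least value satisfying the constraints with $t(R)=e$. Every feasible $y$ is at least $y^\epsilon$, and if one exists, then $y^\epsilon$ is feasible. Moreover, $y^\epsilon$ is continuous in $\epsilon$. So at the optimal $\epsilon$, some constraint with $t(R)\in\Phi$ is tight for $y^\epsilon$. All optimal solutions then agree with $y^\epsilon$ on the non-empty set $A(R)\setminus\Phi$. We compute $y^\epsilon$ and $R$ by Lemma 4.1 and add this set to $\Phi$.

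There are at most $n$ rounds. Expanding the tight constraint expresses $j\epsilon$, for some $1\le j\le n$, as an integer combination of values of $r'$ and known coordinates. The common denominator thus grows by a factor of at most $n$ per round, and all numbers have polynomial size. $\diamond$

## 5. HARDNESS IN TWO AND THREE DIMENSIONS

In both reductions, $f$ is standard and $s$ is a leaf of $T$ whose edge $t$ has length at least 1. From an allocation $x$ we compute

$$\hat\epsilon(x)=\min_{e\ne t}\frac{y_e}{f(N\setminus T_e)}.$$

Since $y_e$ is the excess of $N\setminus T_e$, a $\lambda$-optimal $x$ satisfies $\hat\epsilon(x)\ge\lambda\epsilon^f$.

**Theorem 5.1.** *There is a constant $C$ such that, for every standard $f$, computing a $(1-n^{-C})$-optimal allocation is $NP$-hard for Euclidean MCST-games in the plane. This holds for distinct points with polynomially bounded integer coordinates.*

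*Proof:* The rectilinear Steiner tree problem is strongly $NP$-complete (Garey and Johnson [1977]). By the theorem of Hanan [1966], it can be stated as follows. Given $Z\subseteq\{1,\dots,M\}^2$, with $M$ in unary, and $1\le K\le M^2$, is $Z$ contained in a connected set $U$ of at most $K$ points of this grid? After a translation, $Z$ contains a point $z_0=(1,j_0)$.

Put $\pi_z=2$ for $z\notin Z$, $\pi_z=2-2K$ for $z\in Z\setminus\{z_0\}$, and $\pi_{z_0}=1+2K(|Z|-2)$. For $U\ni z_0$,

$$\pi(U)=2(|U|-K)-1+2K|Z\setminus U|.$$

So in a yes-instance some connected $U\ni z_0$ has $\pi(U)\le-1$. In a no-instance all such sets have $\pi(U)\ge1$. Let $Q=2\sum_z|\pi_z|+3$.

We first allow points to coincide. The game consists of

- *centers* $(34i,24j)$ for $0\le i,j\le M$;
- *midpoints* $(34i,24j+12)$ for $0\le i\le M$, $0\le j<M$, and $(34i+17,0)$ for $0\le i<M$;
- for each $z=(i,j)\in\{1,\dots,M\}^2$, two *sites* $(34i\pm5,24j)$, each holding $17Q-\pi_z$ players;
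- the supply $s=(5,24j_0)$.

Join each center by *spokes* to its adjacent midpoints and to one player at each of its sites. Join $s$ to $(0,24j_0)$ by the spoke $t$. At each site, join the remaining players to the chosen one by *zero edges*. This is a comb-shaped tree $T$.

The *cell* of a center consists of its spokes and the zero edges at its sites. Spokes have length 5, 12 or 17 and are parallel to the axes. Two points at distance less than 24 belong to a common cell. Hence $T$ is an MST, and $w(e,e')\ge24$ for edges in different cells.

*Claim (1): In a yes-instance, some $F$ has $Q\rho(F)\le|F|-2$.*

Let $U\ni z_0$ be connected with $\pi(U)\le-1$. Let $F$ consist of all edges at the sites of $U$, so $|F|=34Q|U|-2\pi(U)$. Within a site, all edges can point to one zero edge at no cost. Join the two sites of each $z\in U$ at cost 10. Join neighboring cells along a spanning tree of $U$, and the cell of $z_0$ to $t$, at cost 24 each. This gives $\rho(F)\le34|U|$.

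*Claim (2): In a no-instance, every $F$ has $Q\rho(F)\ge|F|+2$.*

Call a site *active* if $F$ contains one of its zero edges. Call the edges of $F$ not at active sites *stray*, and let $\sigma$ be their number.

Let $F^\circ$ consist of the stray edges and one zero edge $e_0\in F$ from each active site. Then $\rho(F)\ge\rho(F^\circ)$. Indeed, any other edge $e$ at the site of $e_0$ satisfies $w(e_0,\cdot)\le w(e,\cdot)$. To remove $e$ from a spanning tree, delete the first pair on its path to $e_0$, which has $w\ge l(e)$, and attach its other neighbors to $e_0$.

A stray edge $e$ is a spoke, and $w(e,e')\ge l(e)+1$ for all other $e'\in F^\circ\cup\{t\}$. The tightest case is the triangle with sides 5, 12 and 13.

Take an optimal tree for $F^\circ$ and split it into components by deleting the arcs between different cells. Charge each arc to the component of its tail. A component without zero edges pays at least 1 per stray edge. A component with $j\in\{1,2\}$ zero edges does not contain $t$, so it has an outgoing arc with $w\ge24$. Orienting its internal pairs towards one of its zero edges shows that it pays at least $24+10(j-1)$, plus 1 per stray edge. Therefore

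$$\rho(F)\ge17\cdot\#\{\text{active sites}\}+\sigma+\chi.$$

Here $\chi=1$ if some component has $j=1$, or has $j=2$ and an outgoing arc with $w\ge25$. Otherwise $\chi=0$. An active site of $z$ contributes at most $17Q-\pi_z$ edges to $F$, so

$$Q\rho(F)-|F|\ \ge\sum_{\text{active sites}}\pi_z+(Q-1)\sigma+Q\chi.$$

If $\sigma+\chi\ge1$, this is at least 2 by the choice of $Q$. Otherwise, the active sites are the pairs of sites of a set $U$, and each outgoing arc leads to a neighboring cell or from $z_0$ to $t$. Then $U$ is connected and contains $z_0$, and the bound is $2\pi(U)\ge2$. This proves the claim.

Thus $\mu_0$ and $\mu_1$ are both at most $(1-\frac2n)/Q$ in a yes-instance and both at least $(1+\frac1n)/Q$ in a no-instance. By Lemma 2.3, it suffices to know $\epsilon^f$ up to an inverse polynomial relative error.

Let $x$ be $(1-\delta)$-optimal, and let an optimal $F$ in Lemma 2.3 cut $N$ into blocks $R_i$. The excesses of the coalitions $N\setminus R_i$ sum to $\rho(F)=\epsilon^f\sum_if(N\setminus R_i)$. One of the blocks is a set $T_e$ with $e\ne t$. Hence

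$$y_e\le\epsilon^f\Bigl(f(N\setminus T_e)+\delta\sum_if(N\setminus R_i)\Bigr).$$

On non-empty coalitions, $f$ lies between 1 and a polynomial in $n$. So for $\delta=n^{-C}$ with $C$ large, $\hat\epsilon(x)$ decides the instance.

Finally, separate the points by moving each at most $n^{-C'}$ on a fine grid. Every $c(S)$ changes by at most $2n^{1-C'}$. Rescaling allocations to the new total therefore carries solutions between the two games with an error of at most $n^{O(1)-C'}$ in each constraint. Arcs into $t$ cost at least 1, so $\epsilon^f\ge n^{-O(1)}$. For large $C'$, a $(1-n^{-C-2})$-optimal allocation of the new game thus yields a $(1-n^{-C})$-optimal one of the old game. Scaling makes the coordinates integral. $\diamond$

**Corollary 5.1.** *Computing the nucleolus, the per-capita nucleolus or the nucleon is $NP$-hard for Euclidean MCST-games in the plane.*

For three dimensions we use the following consequence of the construction of Feige [1998], see Feige *et al.* [2004].

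**(F)** For every constant $B\ge1$ there is $\gamma\in(0,1)$ such that, given a family of subsets of a set $W$ and an integer $K$, it is $NP$-hard to distinguish two cases: some $K$ of the sets cover $W$ (*yes*), or any choice of at most $BK$ sets misses at least $\gamma|W|$ elements (*no*).

We amplify this gap by recursive composition, in the spirit of Halperin and Krauthgamer [2003].

**Theorem 5.2.** *For every constant $\lambda\in(0,1]$ and every standard $f$, computing a $\lambda$-optimal allocation is $NP$-hard for Euclidean MCST-games in $\mathbb R^3$.*

*Proof:* Take $B>64/\lambda$, an instance of (F) with $m=|W|\ge2$, and a constant $D\ge1$ with $(1-\gamma/2)^{-D/2}\ge DB/4$. Build an acyclic digraph as follows.

- There is a node $[\omega]$ for each word $\omega$ over $W$ of length at most $D$. The node of the empty word has an arc of cost 1 to a root.
- For each word $\omega$ of length $i<D$ and each set $X$ of the family, there is a *set node* $[\omega,X]$. It has an arc of cost $1/(Km^i)$ to $[\omega]$, and it receives an arc of cost 0 from $[\omega a]$ for each $a\in X$.
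- Let $P$ be one more than the number of nodes so far. Each word of length $D$ receives arcs of cost 0 from $P$ new nodes.

We consider trees in this digraph that are directed towards the root and have a non-empty set $F$ of non-root nodes. In a yes-instance, using a cover at every word gives a tree of cost at most $D+1$ with $|F|\ge Pm^D$.

*Claim: In a no-instance, every tree has cost at least $(|F|+1)\,DB/(8Pm^D)$.*

Let $p_i$ be the fraction of the words of length $i$ that are in $F$. Then $1=p_0\ge\dots\ge p_D$. If $p_D=0$, then $|F|+1\le P$, and the claim follows from $m^D\ge2^D\ge DB/4$.

Otherwise $|F|+1\le2Pp_Dm^D$. Let the words of length $i$ in $F$ have on average $B_iK$ set nodes in $F$. The cost is $1+\sum_{i<D}p_iB_i$. If at least $D/2$ indices have $B_i>B/2$, the cost is at least $p_DDB/4$.

Whenever $B_i\le B/2$, at least half of the words of length $i$ in $F$ use at most $BK$ sets, so $p_{i+1}\le(1-\gamma/2)p_i$. In the remaining case we therefore have $p_D\le(1-\gamma/2)^{D/2}$, and the cost is at least $1\ge p_DDB/4$. This proves the claim.

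We now realize the digraph in $\mathbb R^3$. Number its non-root nodes $1,\dots,\nu$ so that arcs lead to smaller numbers. Node 1 is the empty word. For $0\le i\le\nu$, let *wire* $i$ consist of the integer points of the three segments

$$[0,4\nu]\times\{4i\}\times\{0\},\qquad\{4i\}\times\{4i\}\times[0,4],\qquad\{4i\}\times[0,4\nu]\times\{4\}.$$

To create a *gap* of length $2+\xi$ between wires $i<j$, where $0\le\xi\le0.02$, add $(4j,4i,1)$ to wire $i$ and $(4j,4i,3+\xi)$ to wire $j$. Apart from the two ends of a gap, points of different wires are at distance at least 3.

Let $\theta=1/(100\nu)$ and $\eta=\theta/n$. (The number $n$ of players does not depend on $\eta$.) Create

- a gap $e_j$ of length $2+(j-1)\theta$ between wires 0 and $j$, for each $j\ge1$;
- a gap of length $2+(j-1)\theta+\eta a$ between wires $i$ and $j$, for each arc $(j,i)$ of cost $a$.

Place $s$ at $(0,2-\eta,0)$. Let $T$ consist of the edges of length at most 1 within the wires, the edges $e_j$, and the edge $t$ from $s$ to the origin. No pair of points is closer than the length of an edge on its path in $T$, so $T$ is an MST.

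The set $T_{e_j}$ is wire $j$. Hence $r(e_j,e_i)=\eta a$ for each arc $(j,i)$ of cost $a$, and $r(e_1,t)=\eta$. All other values $r(e_j,e_i)$ and $r(e_j,t)$ are at least $\theta$. An edge $e$ within a wire has $r(e,\cdot)\ge0.4$, because points that are not adjacent in $T$ are at distance at least $1.4$.

So a tree on $F\cup\{t\}$ either is a tree of our digraph, with costs scaled by $\eta$, or costs at least $\theta\ge\eta(|F|+1)$. With $\Delta=\eta D/(Pm^D)$, the claim gives $\mu_1\ge B\Delta/8$ in a no-instance.

Let $\kappa=1$, $n$ or $c(N)$ according to $f$, and let $x$ be $\lambda$-optimal. As $\mu_1\le\mu_0\le\eta\le c(N)$, Lemma 2.3 gives $\kappa\epsilon^f\ge\mu_1/2$. In a no-instance, therefore,

$$\kappa\,\hat\epsilon(x)\ge\lambda B\Delta/16>4\Delta.$$

In a yes-instance, let $F$ be the set of edges $e_j$ of the tree described above. Then $F=A(R)$ for a block $R$ with top edge $t$, and the core constraint of $N\setminus R$ reads $y(F)\le\rho(F)$. The sets $T_e$, $e\in F$, are disjoint, so $\sum_{e\in F}f(N\setminus T_e)\ge\kappa(|F|-1)\ge\kappa|F|/2$. Hence

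$$\kappa\,\hat\epsilon(x)\le2\rho(F)/|F|\le4\Delta.$$

Thus $\hat\epsilon(x)$ distinguishes the two cases. $\diamond$

Several questions about the plane remain open. Theorem 4.2 yields the nucleolus of a nearby game, and we do not know whether a vector close to the nucleolus of $c$ itself can be found in polynomial time. Our reduction to blocks does not cover decreasing priority functions such as $1/|S|$ or $e^{-|S|}$. Finally, the exponent of our running time grows with $1/\delta$, and we do not know whether this is necessary.
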